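# Noise color and the loops of optimal noise-canceling networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a concave construction cost, an optimal transport network with a single load pattern has no loops. We ask whether this remains true for an oscillator network designed to cancel a single colored noise signal. For dynamics linearized about synchrony and signals with positive zero-frequency power, we prove that all local optima on all base networks are loopless if and only if the spectrum is a mixture of white and Ornstein–Uhlenbeck spectra. For any other such signal and any cost exponent $0<\alpha<1$, a subdivision of any prescribed graph occurs in some local optimum. More generally, every spectrum has an index $\kappa\in\{1,2,\dots,\infty\}$ that is independent of inertia and damping. With $r$ independent signals of this spectrum, a graph can occur in a minimum of variance plus cost, for suitable input patterns, edge prices and $\alpha<1$, exactly when it is free of self-stress as a generic framework in $r\kappa$ dimensions.

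---

Loops in supply networks are commonly attributed to loads that change their spatial pattern. With one pattern and a concave cost, networks of least dissipation are loopless [1,2]. Independent fluctuations or multiple commodities can make loops optimal [3–7]. For time-dependent loads on resistive networks, only the equal-time load covariance matters, and rank one again gives trees [8]. Pulsatile driving can stabilize a loop in an adaptation model of two elastic vessels [9], but that mechanism uses resonances inside the vessels.

Ronellenfitsch, Dunkel and Wilczek [10] introduced a design problem in which the temporal spectrum enters the objective itself. Their noise-canceling networks minimize the phase variance of coupled oscillators at fixed cost. For Ornstein–Uhlenbeck (OU) inputs, they found numerically that longer correlation times give sparser optima. This suggests a question: can the color of a perfectly spatially coherent input create loops, and if so, which colors create which networks?

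Here we answer this question in the synchronized limit. One integer, computed from the autocorrelation, measures how many independent loads a single signal can imitate. It determines which graphs can occur in an optimum. Our upper bound builds on the classical idea of shifting material along a cycle [1], or along a self-stress of a truss [11]. The main work is to find the right self-stresses for an arbitrary spectrum and to prove that they are the only obstruction.

We consider $N$ oscillators on a finite base network, with couplings $B_e\ge0$ and weighted Laplacian $L$. The phase fluctuations obey

$$m\ddot\varepsilon+\gamma\dot\varepsilon+L\varepsilon=\xi(t),\qquad \mathbb E\,\xi(t)\xi(0)^\top=pp^\top\,[2D_0\delta(t)+c(t)], \tag{1}$$

where $\gamma>0$ and $m\ge0$. This covers the swing equation and the Kuramoto model. The nonzero matrix $p\in\mathbb R^{N\times r}$ has zero column sums. Its columns are the spatial patterns of $r$ independent signals. The white-noise strength is $D_0\ge0$, and $c(t)=\int\cos(\omega t)\,S(d\omega)$ for a finite positive measure $S$. We assume that $D_0$ and $S$ are not both zero. Diagonalizing $L$ gives the stationary variance

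$$V(B)=\operatorname{tr}\big(p^\top f(L)\,p\big),\qquad f(\lambda)=\frac{D_0}{\gamma\lambda}+\int\frac{S(d\omega)}{(\lambda-m\omega^2)^2+\gamma^2\omega^2}. \tag{2}$$

Unforced modes contribute zero, and $f(0)$ may be infinite. The cost is

$$K(B)=\sum_e\ell_eB_e^\alpha,\qquad 0<\alpha<1, \tag{3}$$

with prices $\ell_e>0$. Reference [10] uses equal prices and minimizes $V$ at fixed $K$. We also consider minima of $V+K$, each of which minimizes $V$ at its own cost. All optima are required to have $V<\infty$. The *support* of $B$ is the graph of edges with $B_e>0$.

The spectrum enters our results through the running diffusion coefficient

$$D(t)=D_0+\int_0^tc(t')\,dt'. \tag{4}$$

We define the *index* $\kappa$ as the supremum, over all finite sets of times $t_i\ge0$, of the number of positive eigenvalues of the matrix $[D(t_i+t_j)]$. We say that the noise has *positive zero-frequency power* if $\liminf_{t\to\infty}D(t)>0$. We call it *relaxational* if

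$$c(t)=\int_{[0,\infty)}e^{-k|t|}\,\nu(dk) \tag{5}$$

for a finite measure $\nu\ge0$. These are the mixtures of white and OU noises, including the static limit $k=0$.

| Signal | Index $\kappa$ |
|---|---|
| Relaxational, e.g. white, OU, or $c=(1+\lvert t\rvert)^{-a}$ with $a>0$ | 1 |
| $n$ pure tones of distinct positive frequencies | $n$ |
| White noise plus one tone | 2 |
| Twice low-pass filtered white noise, $c=k_2e^{-k_1\lvert t\rvert}-k_1e^{-k_2\lvert t\rvert}$, $0<k_1<k_2$ | 2 |
| Gaussian autocorrelation, $c=e^{-t^2}$ | $\infty$ |

We need one notion from rigidity theory [12]. Place the nodes of a graph at points $x_i\in\mathbb R^d$. A *self-stress* is a set of real edge weights $h_{ij}=h_{ji}$ with $\sum_jh_{ij}(x_i-x_j)=0$ at every node. The graph is *$d$-independent* if some placement, and hence a generic one, has no nonzero self-stress. The 1-independent graphs are the forests. By Laman's theorem, a graph is 2-independent exactly when any $n\ge2$ of its nodes span at most $2n-3$ edges. Every graph counts as $\infty$-independent.

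**Theorem 1.** *Fix $0<\alpha<1$.*

*(a) For relaxational noise, every local minimum of $V$ at fixed cost has $r$-independent support, for every base network, all prices and every $p$.*

*(b) Suppose $r\kappa\ge2$, and let $G$ be a connected graph with at least one edge. There are a base network, consisting of a subdivision of $G$ with leaves attached, and an input matrix $p$ such that $V+K$, with all prices equal to one, has a local minimum that uses every edge.*

*(c) A noise with positive zero-frequency power has $\kappa=1$ if and only if it is relaxational.*

For one signal with positive zero-frequency power, local optima at fixed cost are therefore always forests if and only if the noise is relaxational. The OU noise of Ref. [10] belongs to this class. Filtering it once more already permits arbitrarily many loops, although the spectrum remains monotone and has no resonance.

The next result describes all possible topologies.

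**Theorem 2.** *Fix $m$, $\gamma$, the spectrum and $r$, and put $d=r\kappa$. For a finite simple graph $G$, the following are equivalent.*

*(i) $G$ is $d$-independent.*

*(ii) For some base network, prices, input matrix $p$ and $0<\alpha<1$, the support of a local minimum of $V+K$ contains $G$.*

*(iii) For some base network, prices and $p$, and for all $\alpha<1$ sufficiently close to one, the support of every global minimum of $V+K$ contains $G$.*

*A hard budget adds at most one edge. Precisely, suppose that no network near $B$ has lower cost and no larger variance. Then the support of $B$ becomes $d$-independent after deleting at most one edge.*

In particular, a local minimum of $V+K$ on $N\ge d$ nodes has at most $dN-d(d+1)/2$ edges. The largest complete graph that can occur has exactly $d+1$ nodes. A single signal with Gaussian autocorrelation can force any graph into the global optimum.

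The mechanism behind the constructions is that a leaf filters the signal before passing it on. Leaves with different couplings deliver different filtered copies. A stiff core then faces a white-noise design problem whose covariance is the Gram matrix of these filters in the indefinite inner product with kernel $D(s+t)$. One signal can thus imitate as many independent loads as this inner product has positive directions.

To conclude, noise color affects the set of attainable optimal topologies only through the index. Our constructions use specially chosen base networks and do not predict the loop density on a given lattice. For a fixed small $\alpha$ we construct local optima, and we do not prove that they are global. The gain from loops can also be small. If $r=1$ and the spectrum lies between a relaxational spectrum and $1+\delta$ times that spectrum, then Eq. (2) and Theorem 1(a) give a forest whose variance is within a factor $1+\delta$ of the optimum at the same cost.

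### References

1. J. R. Banavar, F. Colaiori, A. Flammini, A. Maritan, and A. Rinaldo, Phys. Rev. Lett. **84**, 4745 (2000).
2. M. Durand, Phys. Rev. Lett. **98**, 088701 (2007); S. Bohn and M. O. Magnasco, *ibid.* **98**, 088702 (2007).
3. F. Corson, Phys. Rev. Lett. **104**, 048703 (2010).
4. E. Katifori, G. J. Szöllősi, and M. O. Magnasco, Phys. Rev. Lett. **104**, 048704 (2010).
5. F. Kaiser, H. Ronellenfitsch, and D. Witthaut, Nat. Commun. **11**, 5796 (2020).
6. A. Lonardi, E. Facca, M. Putti, and C. De Bacco, arXiv:2010.14377.
7. H. Tovar *et al.*, arXiv:2610.03627.
8. A. Lonardi, E. Facca, M. Putti, and C. De Bacco, arXiv:2112.10620.
9. P. Chatterjee, S. Fancher, and E. Katifori, arXiv:2210.06557.
10. H. Ronellenfitsch, J. Dunkel, and M. Wilczek, *Optimal noise-canceling networks*, arXiv:1807.08376.
11. W. S. Dorn, R. E. Gomory, and H. J. Greenberg, J. Mécanique **3**, 25 (1964).
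12. J. Graver, B. Servatius, and H. Servatius, *Combinatorial Rigidity* (AMS, 1993).
13. C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups* (Springer, 1984), Sec. 4.4.
14. D. R. Yafaev, J. Funct. Anal. **268**, 1808 (2015).
15. D. Alpay and J. Rovnyak, Proc. Amer. Math. Soc. **127**, 1109 (1999).
16. A. Dijksma, H. Langer, A. Luger, and Yu. Shondin, Integral Equations Operator Theory **36**, 121 (2000).
17. R. Bhatia, *Matrix Analysis* (Springer, 1997), Chap. V.

# Supplemental Material

We write $\langle x,y\rangle=\operatorname{tr}(x^\top y)$ for matrices of node data, and $\|x\|$ for the associated norm. Operators carry the operator norm. The Laplacian with edge weights $h$ is $L(h)$, so $h$ is a self-stress of a placement $x$ exactly when $L(h)x=0$. Divided differences are denoted by $f[\lambda,\lambda']$ and $f[\lambda,\lambda',\lambda'']$.

## The index and the objective function

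The function $f$ is positive and analytic on $(0,\infty)$, and bounded away from zero on bounded intervals. It is lower semicontinuous at zero by Fatou's lemma, so $V$ is lower semicontinuous on $B\ge0$. For $\lambda\ge1$, the denominator in the integral in Eq. (2) is at least a constant times $\lambda$, as one sees by separating the cases $m\omega^2\le\lambda/2$ and $m\omega^2>\lambda/2$. Dominated convergence gives

$$\lambda f(\lambda)\to D_0/\gamma,\qquad f'(\lambda)\to0\qquad(\lambda\to\infty). \tag{S1}$$

### Loewner matrices

**Lemma 1.** *Every matrix $(-f[\lambda_i,\lambda_j])$ with $\lambda_i>0$ has at most $\kappa$ positive eigenvalues. Given $\lambda_*>0$ and a finite $\kappa'\le\kappa$, there is a $J$ such that any $J$ distinct points sufficiently close to $\lambda_*$ give at least $\kappa'$ positive eigenvalues.*

*Proof.* Let $g_\lambda$ be the impulse response with Laplace transform $(\lambda+mk^2+\gamma k)^{-1}$. It belongs to the convolution Banach algebra $\mathcal A=L^1([0,\infty),(1+t)dt)$. Its Fourier transform $\hat g_\lambda=(\lambda-m\omega^2-i\gamma\omega)^{-1}$ satisfies $\operatorname{Im}\hat g_\lambda=\gamma\omega|\hat g_\lambda|^2$. Since $D(t)=D_0+\int\omega^{-1}\sin(\omega t)\,S(d\omega)$, we obtain

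$$f(\lambda)=\frac1\gamma\int_0^\infty g_\lambda(t)D(t)\,dt. \tag{S2}$$

The resolvent identity $g_\lambda-g_{\lambda'}=(\lambda'-\lambda)\,g_\lambda*g_{\lambda'}$ now gives

$$-f[\lambda,\lambda']=\frac1\gamma\iint g_\lambda(s)\,g_{\lambda'}(t)\,D(s+t)\,ds\,dt. \tag{S3}$$

The bilinear form on the right is continuous on $\mathcal A$, because $|D(t)|=O(1+t)$. Approximation by Riemann sums, and conversely by narrow bumps, shows that the supremum of the dimensions of its positive subspaces is $\kappa$. This proves the upper bound.

By the resolvent identity, $\lambda\mapsto g_\lambda\in\mathcal A$ is analytic. A continuous functional that annihilates all its derivatives at $\lambda_*$ therefore annihilates every $g_\lambda$. Up to constants, these functions include all decaying exponentials if $m=0$, and all $e^{-\gamma t/2m}\sin\Omega t$ if $m>0$. The functional vanishes by uniqueness of the Laplace or sine transform.

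The derivatives thus span a dense subspace. For some $J$, those of order less than $J$ span a space containing a positive subspace of dimension $\kappa'$. Divided differences of $g_\lambda$ at $J$ points tending to $\lambda_*$ converge to multiples of these derivatives, and positivity persists. ∎

### Noise of index one

We prove Theorem 1(c). Since $D(t)>0$ for small $t>0$, we always have $\kappa\ge1$. For relaxational noise, integrating Eq. (5) shows that

$$\sum_{i,j}a_ia_jD(t_i+t_j)\le0\quad\text{whenever}\quad\sum_ia_i=0. \tag{S4}$$

Hence $\kappa=1$.

Conversely, let $\kappa=1$ and $\liminf D>0$. The $2\times2$ matrices give $D(s+t)^2\ge D(2s)D(2t)$ for large $s,t$. Thus $\log D$ is eventually concave. It is also eventually bounded below and is $O(\log t)$, so its slope tends to zero. Consequently $D(T+t)/D(T)\to1$ for each fixed $t$.

For large $T$, the form in Eq. (S4) is nonpositive on the hyperplane $\sum_ia_iD(t_i+T)=0$. Otherwise, adjoining the time $T$, for which $D(2T)>0$, would give two orthogonal positive directions. Letting $T\to\infty$ proves Eq. (S4).

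A continuous function on $[0,\infty)$ that is bounded below and satisfies Eq. (S4) has the representation [13]

$$D(t)=D(0)+bt+\int_{(0,\infty)}(1-e^{-kt})\,\nu'(dk),\qquad b\ge0,\ \nu'\ge0.$$

Differentiation gives Eq. (5), with finite mass because $c(0)<\infty$. ∎

### Examples

Suppose $D(t)=\sum_jd_je^{-k_jt}$ with distinct exponents and nonzero coefficients. Its quadratic form is $\sum_jd_j(\sum_ia_ie^{-k_jt_i})^2$. Each real exponent with $d_j>0$ contributes one positive direction, as does each complex-conjugate pair. This is the standard signature count for finite-rank Hankel forms [14]. It gives the three middle rows of the table.

For $c=e^{-t^2}$, the function $D$ is odd and entire. The matrix $[D^{(i+j)}(0)]_{0\le i,j<J}$ changes sign under conjugation by $\operatorname{diag}((-1)^i)$, so half of its nonzero eigenvalues are positive. Its rank is unbounded in $J$ by Kronecker's theorem, since $D$ is not an exponential polynomial. Taking divided differences exhibits it as a limit of matrices congruent to $[D(t_i+t_j)]$. Hence $\kappa=\infty$.

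## Self-stresses exclude optimality

All perturbations in this section are small and supported on the support of $B$. They preserve $\ker L$, and $K$ is strictly concave along them.

### Relaxational noise

We prove Theorem 1(a). Equations (5) and (S2) give $f(\lambda)=\psi(\lambda)/\lambda^2$, where

$$\gamma\psi(\lambda)=D_0\lambda+\int\frac{(mk+\gamma)\lambda}{\lambda+mk^2+\gamma k}\,\nu(dk).$$

The function $\psi$ is operator concave [17], and $f$ is strictly decreasing. Also $f(0)=\infty$, so the columns of $p$ lie in the range of $L$.

Suppose the support is not $r$-independent. Then the placement $x=L^\dagger p$ has a nonzero self-stress $h$. It is not a multiple of $B$, since $Lx=p\neq0$. For $B'=aB+bh$ with $(a,b)$ near $(1,0)$, we have $L(B')x=ap$. Therefore, working on the range of $L$,

$$a^2\,[V(B')-V(B)]=\langle x,\psi(L(B'))x\rangle-a^2V(B).$$

The right side is concave in $(a,b)$ and vanishes at $(1,0)$. It is thus nonpositive along a line through $(1,0)$ perpendicular to its gradient. On one side of that point, $K$ strictly decreases along the line.

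We obtain networks arbitrarily close to $B$ with lower cost and no larger variance. Scaling them up to the original cost strictly lowers the variance, a contradiction. ∎

### General noise

We prove (ii)⇒(i) and the last assertion of Theorem 2. We may assume $\kappa<\infty$. We use three published results.

- A real $C^1$ function on an interval whose kernel $f[\lambda,\lambda']$ has $\kappa$ negative squares extends to a function in the generalized Nevanlinna class $N_\kappa$, holomorphic across the interval [15].
- A function in $N_\kappa$ can be written as $\psi q_1/q_2$. Here $q_1,q_2$ are coprime real polynomials, nonnegative on $\mathbb R$ and of degree at most $2\kappa$, and $\psi$ is holomorphic with $\operatorname{Im}\psi\ge0$ in the upper half-plane [16].
- If such a $\psi$ is analytic and positive on $(0,\infty)$, then $\psi(\lambda)=\int_{[0,\infty]}\frac{(1+\mu)\lambda}{\lambda+\mu}\,\nu(d\mu)$ for a finite measure $\nu\ge0$ [17].

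By Lemma 1 and analytic continuation, $f=\psi q_1/q_2$ on $(0,\infty)$. There $\psi=fq_2/q_1$ is meromorphic and nonnegative. Its real zeros and poles would be simple, because $\operatorname{Im}\psi\ge0$, and would change its sign. So $\psi$ is analytic and positive on $(0,\infty)$, and $q_1,q_2$ have no zeros there.

Approximate $\nu$ by finitely supported measures on $(0,\infty)$. Approximate $q_2$ by strictly positive polynomials of degree $2\kappa$ with simple roots. The resulting rational functions $f_n$ converge to $f$ in $C^1$ on compact subsets of $(0,\infty)$. Their partial fractions have the form

$$f_n(\lambda)=\text{const}-\sum_j\frac{a_j}{\lambda+\mu_j}+\sum_{b=1}^{\kappa}\operatorname{Im}\frac{w_b^2}{\lambda-z_b}, \tag{S5}$$

with $\mu_j>0$, $\operatorname{Im}z_b>0$ and $w_b\in\mathbb C$. We have $a_j\ge0$ because both polynomials are nonnegative on $\mathbb R$.

Discard the component of $p$ in $\ker L$, which contributes a constant to $V$. Let $V_n$ be the objective defined by $f_n$. Put $y_b=w_b(L-z_b)^{-1}p$ and consider the placement

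$$x^{(n)}=(\operatorname{Re}y_1,\dots,\operatorname{Re}y_\kappa)\in\mathbb R^{N\times r\kappa}.$$

We claim that every self-stress $h$ of this placement with $B+h\ge0$ satisfies

$$V_n(B+h)\le V_n(B)+\nabla V_n(B)\cdot h. \tag{S6}$$

Write $H=L(h)$ and $Y=(L-z)^{-1}$. Then

$$(L+H-z)^{-1}=Y-YHY+YH(L+H-z)^{-1}HY.$$

At a real pole $z=-\mu_j$, the last term is positive semidefinite and enters $V_n$ with coefficient $-a_j$. At a complex pole, the self-stress condition gives $Hy_b=i\zeta$ with $\zeta$ real. The last term then contributes

$$-\langle\zeta,\operatorname{Im}(L+H-z_b)^{-1}\zeta\rangle\le0.$$

This proves Eq. (S6).

If the support is not $d$-independent, each $x^{(n)}$ has a self-stress $h_n$ of unit norm. A subsequence converges to some $h\ne0$, and

$$V(B+th)\le V(B)+t\,\nabla V(B)\cdot h\qquad\text{for small }|t|.$$

By strict concavity of $K$, the average of $V+K$ at $B\pm th$ is below its value at $B$. So $B$ is not a local minimum. Subgraphs of $d$-independent graphs are $d$-independent, which proves (ii)⇒(i).

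Finally, suppose that deleting at most one edge cannot make the support $d$-independent. Every placement then has a self-stress space of dimension at least two, since a one-dimensional space is destroyed by deleting a stressed edge. We can therefore choose $h_n\perp\nabla V(B)$. This gives $V(B\pm th)\le V(B)$, and one of these two networks has lower cost. ∎

## Leaves as noise filters

### Choice of a reference coupling

Set $F(s)=f(1/s)$ and $F(0)=0$. This function is continuous on $[0,\infty)$ by Eq. (S1).

**Lemma 2.** *There is a point $\lambda_*=1/s_*$ with $f'(\lambda_*)<0$ such that, for all $\lambda,x\ge0$,*

$$f(\lambda)\ge f(\lambda_*)+f'(\lambda_*)(\lambda-\lambda_*)+|f'(\lambda_*)|\,\frac{(\lambda-\lambda_*)^2}{\lambda+1}, \tag{S7}$$

$$F[s_*,s_*,x]\ge-\theta,\qquad \theta:=\frac{F'(s_*)}{2s_*}>0. \tag{S8}$$

*Proof.* The infimum of $(\lambda+1)f(\lambda)$ on $[0,2]$ is positive and at least $3D_0/(2\gamma)$. Choose $a$ strictly between $D_0/\gamma$ and this infimum. Then $f(\lambda)-a/(\lambda+1)$ is positive on $[0,2]$. By Eq. (S1), it is eventually negative and tends to zero. It therefore attains its minimum $a_0$ at some $\lambda_*>2$.

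Thus $a_0+a/(\lambda+1)$ touches $f$ from below at $\lambda_*$. This minorant equals the right side of Eq. (S7). In the variable $s$ it is $a_0+as/(1+s)$, which gives

$$F[s_*,s_*,x]\ge-\frac{F'(s_*)}{1+x}.$$

Equation (S8) follows from $s_*<1/2$. ∎

### The effective objective of the core

Take a *core* with $n\ge2$ nodes, connected support and Laplacian $L_c$. Attach leaves $l$ with couplings $1/s_l$. The rows of $p$ vanish on the core, and each leaf has a nonzero row $p_l$.

Divide the leaves into $J$ types with distinct target values $\sigma_1,\dots,\sigma_J$ near $s_*$. Write $\sigma_l$ for the target of leaf $l$, and let $p^j$ be the part of $p$ on type $j$. We require each $p^j$ to have zero column sums, and we require the leaf prices to satisfy

$$\alpha\ell_l\sigma_l^{-\alpha-1}=F'(\sigma_l)\,|p_l|^2. \tag{S9}$$

Let $A$ be the $n\times N$ matrix that sums over each core node and its leaves. Define

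$$P^j=Ap^j,\qquad R=\sum_{j,j'}F[\sigma_j,\sigma_{j'}]\,P^j(P^{j'})^\top,\qquad \rho=\|A^\top L_c^\dagger A\|.$$

Let $\Delta$ be the diagonal matrix with entries $s_l-\sigma_l$ on the leaves and zero on the core. Finally, put $E_0=\sum_l[F(\sigma_l)|p_l|^2+\ell_l\sigma_l^{-\alpha}]$.

**Lemma 3.** *Fix $J$ and $0<\alpha\le1$. There are constants $0<\eta<s_*/4$ and $C$, independent of the network, with the following property. If all $s_l$ and $\sigma_j$ lie within $\eta$ of $s_*$ and $\rho\le1$, then*

$$V+K_{\rm leaves}=E_0+\operatorname{tr}(L_c^\dagger R)+\mathcal E,\qquad \mathcal E\ge\frac{\alpha\theta}{2}\|\Delta p\|^2-C\rho^2\|p\|^2. \tag{S10}$$

*If $\Delta=0$, then also $\mathcal E\le C\rho^2\|p\|^2$.*

*Proof.* Let $Q$ project out the constant vector. Let $\Sigma$ be diagonal with entries $s_l$ on the leaves and zero on the core. Solving Kirchhoff's equations on the leaves gives

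$$X:=L^\dagger=Q(\Sigma+A^\top L_c^\dagger A)Q.$$

Hence $V=\langle p,F(X)p\rangle$, and

$$v^j:=(X-\sigma_j)p^j=Q\Delta p^j+QA^\top L_c^\dagger P^j. \tag{S11}$$

In each term $\langle p^j,F(X)p^{j'}\rangle$, insert Newton's formula

$$F(x)=F(\sigma_j)+F[\sigma_j,\sigma_{j'}](x-\sigma_j)+F[\sigma_j,\sigma_{j'},x](x-\sigma_j)(x-\sigma_{j'}).$$

The $p^j$ have disjoint supports, so this gives the exact identity

$$V=\sum_l\big[F(\sigma_l)+F'(\sigma_l)\Delta_{ll}\big]|p_l|^2+\operatorname{tr}(L_c^\dagger R)+\sum_{j,j'}\langle v^j,F[\sigma_j,\sigma_{j'},X]v^{j'}\rangle. \tag{S12}$$

By Eq. (S9), the linear term in $\Delta$ cancels against that of $K_{\rm leaves}=\sum_l\ell_ls_l^{-\alpha}$. The Taylor remainder of this cost is $[(1+\alpha)\theta+o(1)]\|\Delta p\|^2$ as $\eta\to0$.

The spectrum of $X$ lies in $[0,s_*+2]$, where $F[\sigma_j,\sigma_{j'},x]\to F[s_*,s_*,x]$ uniformly. By Eq. (S8), the last sum in Eq. (S12) is at least

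$$-\theta\Big\|\sum_jv^j\Big\|^2-o(1)\sum_j\|v^j\|^2.$$

Its absolute value is at most a constant times $\sum_j\|v^j\|^2$. Equation (S11) gives

$$\sum_j\|v^j\|^2\le2\|\Delta p\|^2+2\rho^2\|p\|^2,$$

$$\Big\|\sum_jv^j\Big\|^2\le\Big(1+\frac\alpha4\Big)\|\Delta p\|^2+\Big(1+\frac4\alpha\Big)\rho^2\|p\|^2.$$

Both bounds on $\mathcal E$ follow for small $\eta$. ∎

The matrix $\mathcal F=(F[\sigma_j,\sigma_{j'}])$ is congruent to the matrix of Lemma 1, because

$$xy\,F[x,y]=-f[1/x,1/y]. \tag{S13}$$

Fix a finite $\kappa'\le\kappa$ and the corresponding $J$. For distinct $\sigma_j$ near $s_*$, there are $\mathcal F$-orthogonal vectors $u_1,\dots,u_{\kappa'}\in\mathbb R^J$ with $\tau_a:=u_a^\top\mathcal Fu_a>0$. For any matrices $W_a\in\mathbb R^{n\times r}$ with zero column sums,

$$P^j=\sum_a(u_a)_jW_a\quad\Longrightarrow\quad R=\sum_a\tau_aW_aW_a^\top. \tag{S14}$$

The core can thus be given any centered white-noise covariance of rank at most $r\kappa'$.

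## Local optima with prescribed loops

We prove Theorem 1(b) in three steps.

### A white-noise problem that uses every edge

Replace each edge of $G$ by an oriented path of $n_0$ edges. This is the core. Identify $\mathbb R^2$ with $\mathbb C$, and put the flow $e^{2\pi ij/n_0}$ on the $j$th edge of each path. Let $W\in\mathbb R^{n\times2}$ be the divergence of this flow. Define

$$\Phi(\beta)=\langle W,L(\beta)^\dagger W\rangle+\sum_e\beta_e^\alpha,$$

with value $\infty$ if $W$ is not in the range of $L(\beta)$.

By Thomson's principle, the first term is the minimum of $\sum_e|I_e|^2/\beta_e$ over flows $I$ with divergence $W$. Minimizing over $\beta$ leaves a constant times $\sum_e|I_e|^q$, where $q=2\alpha/(1+\alpha)$. An admissible flow differs from the reference flow by a constant $h\in\mathbb C$ on each path. The mean of $|I_e|^q$ on that path is within $(2\pi/n_0)^q$ of

$$\varphi(h)=\frac1{2\pi}\int_0^{2\pi}|e^{it}+h|^q\,dt.$$

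The circular mean of $\log|e^{it}+h|$ is $\max(0,\log|h|)$. Jensen's inequality therefore gives $\varphi\ge1$ everywhere, and $\varphi=1+\delta$ on $|h|=1$ for some $\delta>0$.

A flow that vanishes on an edge has $|h|=1$ on that path. It costs more than the reference flow once $|E(G)|(2\pi/n_0)^q<\delta$. Fix such an $n_0$. The minimizers of $\Phi$ then form a nonempty compact subset of the open positive orthant. Choose a compact box $\mathcal U$ in that orthant with all minimizers in its interior.

### Realization with equal prices

Choose a finite $\kappa'\le\kappa$ with $r\kappa'\ge2$. Fix the $\sigma_j$ strictly within $\eta$ of $s_*$, close enough that Eq. (S14) applies and

$$F''(\sigma_j)+(1+\alpha)F'(\sigma_j)/\sigma_j>0. \tag{S15}$$

This is possible because the left side at $s_*$ is at least $2\alpha\theta$, by Eq. (S8). Pad $W$ with zero columns and use Eq. (S14) with $\tau_a=1$. We obtain matrices $\bar P^j$ that give $R=WW^\top$.

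Define $a_j>0$ by $a_j^2F'(\sigma_j)=\alpha\sigma_j^{-\alpha-1}$. A type-$j$ leaf whose input is $\pm a_j$ times a coordinate vector then satisfies Eq. (S9) with price one.

For a large integer $M$, choose integer matrices $Z^j$ with zero column sums and $a_jZ^j=M\bar P^j+O(1)$. At core node $i$, for each type $j$ and coordinate $b$, attach $M+\max(\pm Z^j_{ib},0)$ leaves with input $\pm a_je_b$. Call each such group a *class*. The number of classes is fixed, and each has between $M$ and $O(M)$ leaves. We have $P^j=a_jZ^j$.

Give the core the couplings $T\beta$, where $\beta\in\mathcal U$ and $T=M^{2/(1+\alpha)}$. Since $\alpha<1$,

$$\rho=O(M/T)\to0,\qquad T^\alpha=M^2/T=o(M),\qquad \rho^2\|p\|^2=o(T^\alpha).$$

Also $\operatorname{tr}(L_c^\dagger R)+K_{\rm core}=T^\alpha[\Phi(\beta)+o(1)]$, uniformly on $\mathcal U$.

Call a network *symmetric* if $s_l$ is constant on each class. Minimize $V+K$ over symmetric networks with $\beta\in\mathcal U$ and $|s_l-s_*|\le\eta$. Comparison with $\Delta=0$ in Lemma 3 shows that a minimizer satisfies

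$$T^\alpha\Phi(\beta)+\frac{\alpha\theta}{2}\|\Delta p\|^2\le T^\alpha[\min\Phi+o(1)].$$

Hence $\beta$ lies in the interior of $\mathcal U$ for large $M$. Moreover $\|\Delta p\|^2=o(M)$, so $s_l\to\sigma_l$ on every class. The minimizer is therefore interior. It is a local minimum among symmetric networks.

### Stability against symmetry breaking

Perturb the $s_l$ by amounts $\delta_l$ that sum to zero on each class. By permutation symmetry, the first derivative of $V+K$ in this direction vanishes at every symmetric network. It suffices to prove that the second derivative is positive definite in these directions at our minimizer. It then remains so nearby, and every nearby network does at least as badly as its class average.

Let $\Pi_x$ be the spectral projections of $X$. Each $\Pi_xp$ is constant on classes. A zero-sum vector supported on one class is an eigenvector of $X$ with eigenvalue $s_l$. The second-derivative formula for matrix functions [17], applied on the complement of the constant vector, therefore gives

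$$\tfrac12V''=\sum_l\delta_l^2\,\Gamma_l,\qquad \Gamma_l=\sum_{x,y>0}F[x,s_l,y]\,(\Pi_xp)_l\cdot(\Pi_yp)_l. \tag{S16}$$

We claim that $\Gamma_l\to\frac12F''(\sigma_l)|p_l|^2$ as $M\to\infty$.

The number of contributing eigenvalues is bounded by $n$ plus the number of classes. Since each class has at least $M$ leaves, Eq. (S11) gives

$$|(\Pi_xp^j)_l|=O(1),\qquad |x-\sigma_j|\,|(\Pi_xp^j)_l|\le\|v^j\|/\sqrt M\to0.$$

The kernel $F[x,s_l,y]$ is bounded and continuous where $\max(x,y)\ge s_*/2$. Since $\sum_x\Pi_xp^j=p^j$, these terms have the claimed limit.

It remains to treat $x,y<s_*/2$. By interlacing with the diagonal leaf block, at most $n$ eigenvalues of $L$ exceed $\max_l(1/s_l)$. The core block of $L$ is bounded below by $M/(s_*+\eta)$, and so are the $n$ largest eigenvalues. Thus $0<x<s_*/2$ implies $x=O(1/M)$.

If leaf $l$ is attached to node $i$, a corresponding unit eigenvector satisfies $\phi_l=x\phi_i/(x-s_l)=O(x)$. Hence $|\phi^\top p|=O(1)$ and $(\Pi_xp)_l=O(x)$. Now use

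$$F[x,s_l,y]=\frac{F[x,s_l]-F[x,y]}{s_l-y}$$

together with Eq. (S13). Each remaining term is $O(xy+|f[1/x,1/y]|)$, which tends to zero by Eq. (S1). This proves the claim.

After adding the leaf cost, the coefficient of $\delta_l^2$ in $(V+K)''$ tends to

$$\big[F''(\sigma_l)+(1+\alpha)F'(\sigma_l)/\sigma_l\big]\,|p_l|^2.$$

This is positive by Eq. (S15). For large $M$, we have a local minimum of $V+K$ that uses every edge. ∎

## Global optima with prescribed support

We prove (i)⇒(iii) in Theorem 2. The implication (iii)⇒(ii) is immediate, since global minima exist by lower semicontinuity and coercivity. We first work at $\alpha=1$.

### Construction

Adding bridges preserves $d$-independence. We may therefore assume that $G$ is connected with $n\ge2$ nodes, and we use it as the core. Choose a finite $\kappa'\le\kappa$ for which $G$ is $r\kappa'$-independent. This is also possible for $\kappa=\infty$, since every graph on $n$ nodes is $(n-1)$-independent.

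Take a generic placement $(x_1,\dots,x_{\kappa'})$ with blocks $x_a\in\mathbb R^{n\times r}$. Put $W_a=L(\mathbf 1)x_a$, where $\mathbf 1$ denotes unit weights on $G$. The placement has no nonzero self-stress. By genericity, the sum $W_1(U)$ of the rows of $W_1$ over $U$ is nonzero for every nonempty proper set $U$ of core nodes.

Let the $J$ distinct values $\sigma_j$ tend to $s_*$. All entries of $\mathcal F$ tend to $F'(s_*)>0$. In Eq. (S14) we may therefore take $u_1=(1,\dots,1)^\top$ and rescale the other $u_a$ so that they tend to zero. Then

$$P^j\to W_1,\qquad \tau_1\to J^2F'(s_*).$$

Attach one leaf of each type to each core node. Its input is the corresponding row of $P^j$, and its price is given by Eq. (S9).

Put $x=(\sqrt{\tau_a}\,x_a)_a$ and $W=L(\mathbf 1)x$, so that $R=WW^\top$. This rescaled placement still has no nonzero self-stress. Let $|\nabla_ex|>0$ be the length of edge $e$ in it. Give the core the prices $\epsilon^2|\nabla_ex|^2$, and write its couplings as $\beta/\epsilon$. For connected support,

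$$\operatorname{tr}(L_c^\dagger R)+K_{\rm core}=\epsilon\Psi(\beta),\qquad \Psi(\beta)=\langle W,L(\beta)^\dagger W\rangle+\langle x,L(\beta)x\rangle.$$

Completing the square gives

$$\Psi(\beta)-\Psi(\mathbf 1)=\big\langle L(\beta-\mathbf 1)x,\;L(\beta)^\dagger L(\beta-\mathbf 1)x\big\rangle. \tag{S17}$$

### Global minima have a stiff core

Consider any global minimizers as $\sigma_j\to s_*$ and $\epsilon\to0$. Write $b_l$ for their leaf couplings, and set

$$w=(L-\lambda_*)p,\qquad E_*=[f(\lambda_*)-\lambda_*f'(\lambda_*)]\,\|p\|^2.$$

We have $\langle p,Lp\rangle=\sum_lb_l|p_l|^2$, and the leaf prices are $-f'(1/\sigma_l)|p_l|^2$. Equation (S7) therefore gives

$$V+K\ge E_*+|f'(\lambda_*)|\,\langle w,(L+1)^{-1}w\rangle-o(1)\sum_lb_l.$$

By Lemma 3, the competitor with $\Delta=0$ and $\beta=\mathbf 1$ has value $E_*+o(1)$. The Cauchy–Schwarz inequality now shows that, for every $y\ne0$,

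$$\frac{|y^\top w|^2}{y^\top(L+1)y}\le o(1)\Big(1+\sum_lb_l\Big). \tag{S18}$$

First let $y$ be the indicator of a leaf. The left side is $|p_l|^2(b_l-\lambda_*)^2/(b_l+1)$, and $|p_l|$ stays bounded away from zero. Applying this to the largest $b_l$ shows that all $b_l$ are bounded. It then follows that $b_l\to\lambda_*$ for every leaf.

Next let $y$ be the indicator of a nonempty proper core set $U$ together with its leaves. Then $y^\top Lp=0$, so $y^\top w\to-\lambda_*JW_1(U)\neq0$. By Eq. (S18), the weight of every core cut tends to infinity.

Let $\chi$ be the smallest cut weight. The core edges of weight at least $\chi/n^2$ form a connected spanning graph, so $\rho=O(1/\chi)$. Cauchy–Schwarz on a minimum cut $U$ gives

$$\operatorname{tr}(L_c^\dagger R)\ge\tau_1|W_1(U)|^2/\chi. \tag{S19}$$

We can therefore fix the $\sigma_j$ so close to $s_*$ that, for all small $\epsilon$, every global minimizer satisfies the hypotheses of Lemma 3 and

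$$C\rho^2\|p\|^2\le\tfrac12\operatorname{tr}(L_c^\dagger R).$$

### Identification of the support

Compare again with $\Delta=0$ and $\beta=\mathbf 1$. Lemma 3 gives

$$\tfrac12\operatorname{tr}(L_c^\dagger R)+K_{\rm core}=O(\epsilon).$$

Thus $\beta$ is bounded, and $\rho=O(\epsilon)$ by Eq. (S19). A second application of Lemma 3 yields $\Psi(\beta)\le\Psi(\mathbf 1)+O(\epsilon)$.

Since $\beta$ is bounded, Eq. (S17) implies $L(\beta-\mathbf 1)x\to0$. The map $h\mapsto L(h)x$ is injective, so $\beta\to\mathbf 1$. For a sufficiently small fixed $\epsilon$, every global minimizer at $\alpha=1$ therefore uses every edge of $G$.

Finally, keep the inputs and prices fixed and let $\alpha\uparrow1$. The global minimizers remain bounded, and the costs converge uniformly on bounded sets. By lower semicontinuity of $V$, every limit point is a global minimizer at $\alpha=1$. Hence, for all $\alpha<1$ sufficiently close to one, every global minimizer uses every edge of $G$. ∎
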